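# NEURAL NETWORKS WITH A SQUASHING FUNCTION ATTAIN THE RATIONAL APPROXIMATION ORDERS OF ALL DERIVATIVES SIMULTANEOUSLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the simultaneous approximation of $f\in C^m[0,1]$ by one-hidden-layer networks with a squashing function in terms of the best rational approximations of $f,f',\dots,f^{(m)}$. In particular, if rational functions of degree $n$ approximate each $f^{(r)}$ with order $n^{-s_r}$, then a single network with $n$ neurons attains all these orders. The estimate implies the known bounds by moduli of smoothness, and its power orders cannot be improved, even with unrestricted weights.

*Mathematics Subject Classification.* 41A20, 41A25, 41A28, 41A30.

*Key words and phrases.* Simultaneous approximation, rational approximation, squashing function, neural network.

## 1. Introduction

Let $\sigma(x)=1/(1+e^{-x})$ be the squashing function. A network with $n$ neurons is a function

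$$N(x)=\sum_{j=1}^n a_j\sigma(b_jx+\theta_j)$$

with real parameters. Write $\|\cdot\|$ for the uniform norm on $[0,1]$. Hahm [7, Theorem 3.7] used Bernstein polynomials to show that, for $f\in C^m[0,1]$ and $n>2m$, a network with $n+1$ distinct neurons satisfies

$$\|f^{(r)}-N^{(r)}\|\le c_1\omega\Big(f^{(r)},\frac1{\sqrt n}\Big)+\frac{c_2}{n},\qquad 0\le r\le m.\tag{1}$$

Near-best polynomials in place of Bernstein polynomials lead to

$$\|f^{(r)}-N^{(r)}\|\le Cn^{r-m}\omega_j\Big(f^{(m)},\frac1n\Big),\qquad 0\le r\le m,\tag{2}$$

where $\omega_j$ is a modulus of smoothness of any fixed order. Estimates of this type are due to Mhaskar [10], Xie and Cao [20] and, for $r=0$, Goebbels [5]. Recently, Fu and Wang [3] and Li, Mao and Xu [8] obtained the corresponding Sobolev orders with random or well-distributed hidden parameters. All these orders are those of polynomial approximation.

Our goal is to obtain the orders of rational approximation. Let $R_\nu(g)$ be the error of best uniform approximation of $g$ on $[0,1]$ by real rational functions whose numerator and denominator have degree at most $\nu$. With $\log_+u=\log\max\{1,u\}$, put

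$$A(g,\varepsilon)=\sum_{\nu=0}^\infty\log_+^2\frac{R_\nu(g)}{\varepsilon},\qquad \Omega(g,t)=\inf\{\varepsilon>0:A(g,\varepsilon)\le t\}.\tag{3}$$

The main result, Theorem 3.5, gives one network with $n$ neurons such that

$$\|f^{(r)}-N^{(r)}\|\le C\min_{r\le k\le m}n^{r-k}\,\Omega(f^{(k)},cn),\qquad 0\le r\le m.\tag{4}$$

The quantity $\Omega(g,n)$ inherits every power order of $R_n(g)$. Thus each derivative is approximated with its own rational order, although the best rational approximants of different derivatives need not be related.

Estimate (4) implies (2), and it can be much stronger. For example, let $m=1$ and $f'(x)=1/\log(e^2/x)$. Then (2) gives at best the order $1/(n\log n)$ for $f$ and $1/\log n$ for $f'$, while (4) gives $O(e^{-cn^{1/4}})$ and $o(1/n)$. Theorems 3.7 and 3.8 describe two senses in which (4) is sharp.

The closest nonlinear results known to us treat one norm at a time. Gao and Xu [4] obtained the order $1/n$ for functions of bounded variation, without derivatives. Petrushev [15] obtained Besov-space orders for shifts and dilates of general smooth functions, and Pekarskii [13] related such spaces to uniform rational approximation. Telgarsky [18] emulated rational functions by deep ReLU networks whose size depends on a lower bound for the denominator; see also [17]. Here there is one hidden layer, the poles are unrestricted, and all derivatives are controlled together.

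Unlike the hidden parameters in (1), ours are adapted to $f$, and we do not bound their size. We do not know whether the square in (3) is necessary.

## 2. Preliminaries

We fix an integer $m\ge0$. The positive constants $C,c,C_1,\dots$ depend only on $m$ unless otherwise indicated, and $C,c$ may change from line to line. The uniform norm on $\mathbb R$ is $\|\cdot\|_{\mathbb R}$.

Let $\mathcal N_t$ be the set of networks with at most $t$ neurons, and let $\overline{\mathcal N}_t$ be its closure in $C^m[0,1]$. Difference quotients of a neuron with respect to its parameters converge in $C^m[0,1]$. In particular, polynomials of degree at most $p$ belong to $\overline{\mathcal N}_{p+1}$ [7, Theorem 3.6].

We often use

$$\sum_{\nu=0}^\infty\log_+^2\frac a{\nu+1}\le\int_0^a\log^2\frac au\,du=2a.\tag{5}$$

For nonconstant $g\in C[0,1]$, $t\ge1$ and $s>0$, the following properties hold.

(a) $0<\Omega(g,t)\le\|g\|$ and $A(g,\Omega(g,t))\le t$.

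(b) If $R_\nu(g)\le B\max\{1,(t/(\nu+1))^s\}$ for all $\nu$, then $\Omega(g,t)\le B\max\{1,2s^2\}^s$.

(c) If $R_\nu(g)=O(\nu^{-s})$, then $\Omega(g,t)=O(t^{-s})$. The same holds with $o$ in place of $O$.

Property (a) holds because $A(g,\cdot)$ is continuous, vanishes at $\|g\|$ and tends to infinity at $0$. Property (b) and the first part of (c) follow from (5). For the second part, take $\varepsilon=\beta t^{-s}$ with any $\beta>0$. By (5), the terms of $A(g,\varepsilon)$ beyond some index independent of $t$ contribute at most $t/2$. The other terms contribute $O(\log^2t)$.

We use the following theorem of Pekarskii [13].

**Lemma 2.1.** *Let $h$ be analytic in the unit disk and continuous on its closure, with $h'$ in the Hardy space $H^1$. For each $\nu\ge1$, some rational function of degree at most $\nu$ approximates $h$ on the closed disk with error at most $C\|h'\|_{H^1}/\nu$, where $C$ is absolute.*

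For a function analytic in the disk and continuous on its closure, $h'\in H^1$ is equivalent to bounded variation on the circle, and $\|h'\|_{H^1}$ is a constant multiple of that variation.

Let $\mathcal B$ consist of the functions $h=h_++h_-$ on $\mathbb R$, where $h_+$ and $h_-$ are analytic in the upper and lower half-plane respectively, are continuous up to the boundary, tend to zero at infinity, and have bounded variation on $\mathbb R$. The decomposition is unique by Liouville's theorem. The norm $\|h\|_{\mathcal B}=\operatorname{Var}h_++\operatorname{Var}h_-$ makes $\mathcal B$ a complex Banach space and is invariant under conjugation. Transfer Lemma 2.1 to each half-plane by a Möbius map and take real parts. For real $h\in\mathcal B$ we obtain

$$\|h\|_{\mathbb R}\le\|h\|_{\mathcal B},\qquad R_\nu(h)\le\frac{C\|h\|_{\mathcal B}}{\nu+1}\quad(\nu\ge0).\tag{6}$$

Also, for $z\notin\mathbb R$ and $j\ge1$,

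$$\|(\cdot-z)^{-j}\|_{\mathcal B}=j\int_{\mathbb R}|x-z|^{-j-1}dx\le\pi j\,|\operatorname{Im}z|^{-j}.\tag{7}$$

A *block* with center $\tau\in[0,1]$ and scale $d\in(0,1]$ is a function $g$ that is real on $[0,1]$, is analytic near

$$D(\tau,d)=\{x+iy:0\le x\le1,\ |y|\le(d+|x-\tau|)/5\},$$

and satisfies on this set

$$|g(x+iy)|\le\Big(\frac d{d+|x-\tau|}\Big)^{1/2},\qquad |g'(x+iy)|\le\frac1d.\tag{8}$$

The area estimate in the next proof follows an idea of Dyn'kin [2].

**Lemma 2.2.** *Let $\nu\ge1$. A real rational function $\rho$ of degree at most $\nu$ with $\|\rho\|\le1$ is, on $[0,1]$, a sum of at most $C\nu$ blocks.*

*Proof.* We may assume that $\rho$ is nonconstant. Put $\delta(z)=\operatorname{dist}(z,[0,1])$ and $V=\min\{1,(|\rho|-1)_+\}$. The function $V$ is locally Lipschitz on $\mathbb C$ and vanishes on $[0,1]$. Since $\rho$ takes each value at most $\nu$ times,

$$\iint|\nabla V|^2=\iint_{1<|\rho|<2}|\rho'|^2\le3\pi\nu.$$

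Apply Hardy's inequality on the vertical lines through $[0,1]$. Apply Poincaré's inequality on the circles of radius less than $1$ about $0$ and $1$, each of which contains a zero of $V$. Together they give

$$\iint_{\delta<1}V^2\delta^{-2}\le C\nu.$$

Hence $\phi=\min\{\delta^{-1},\delta^{-2}\}$ satisfies $\iint_{|\rho|>2}\phi^2\le C\nu$. The coarea formula and the Cauchy–Schwarz inequality yield

$$\int_2^3\int_{|\rho|=\ell}\phi\,|dz|\,d\ell=\iint_{2<|\rho|<3}\phi|\rho'|\le C\nu.$$

We can therefore choose $\ell\in(2,3)$, different from $|\rho(\infty)|$ and from the moduli of the critical values, such that $\Gamma=\{|\rho|=\ell\}$ satisfies

$$\int_\Gamma\phi\,|dz|\le C\nu.\tag{9}$$

The components of $\Gamma$ are smooth closed curves, each mapped by $\rho$ onto the circle of radius $\ell$. Thus there are at most $\nu$ of them. Cauchy's formula on $\{|\rho|<\ell\}$ gives

$$\rho(x)=\rho(0)+\frac1{2\pi i}\int_\Gamma\rho(z)\Big(\frac1{z-x}-\frac1z\Big)dz,\qquad x\in[0,1].$$

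Let $\Gamma_0=\Gamma\cap\{\delta\le1/2\}$, and subtract $(2\pi i)^{-1}\int_{\Gamma_0}\rho(z)(z-x)^{-1}dz$ from the right side. What remains is analytic for $\delta(x)<1/2$ and, by (9), bounded by $C\nu$ for $\delta(x)\le1/4$. Write it as a Cauchy integral over $\{\delta=1/4\}$. We obtain a complex measure $\lambda$ on $\Gamma_0\cup\{\delta=1/4\}$ with

$$\rho(x)=\int\frac{d\lambda(z)}{z-x}\quad(x\in[0,1]),\qquad\int\frac{d|\lambda|}{\delta}\le C\nu.\tag{10}$$

By the Vitali covering lemma, there are finitely many disjoint disks $B(z_j,d_j/12)$, with $z_j\in\Gamma_0$ and $d_j=\delta(z_j)$, such that the disks $B(z_j,d_j/4)$ cover $\Gamma_0$. Each small disk contains either a whole component of $\Gamma$ or an arc of $\Gamma$ joining its center to its boundary. Such an arc contributes at least $1/13$ to (9). Hence there are at most $C\nu$ disks. Add a bounded number of disks of the same form to cover $\{\delta=1/4\}$. Splitting the support of $\lambda$ among the disks, we get $\lambda=\sum\lambda_j$ with $\sum|\lambda_j|(\mathbb C)/d_j\le C\nu$.

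Let $\tau_j$ be the point of $[0,1]$ nearest to $z_j$. Then $|z_j-x|^2\ge d_j^2+|x-\tau_j|^2$ for $x\in[0,1]$. So, for $z\in B(z_j,d_j/4)$ and $\zeta=x+iy\in D(\tau_j,d_j)$,

$$|z-\zeta|\ge\Big(\frac1{\sqrt2}-\frac14-\frac15\Big)(d_j+|x-\tau_j|)\ge\frac{d_j+|x-\tau_j|}4.$$

Put $g_j(\zeta)=\int(z-\zeta)^{-1}d\lambda_j(z)$. The last inequality shows that $\frac12\big(g_j(\zeta)+\overline{g_j(\bar\zeta)}\big)$ is $16|\lambda_j|(\mathbb C)/d_j$ times a block. It is therefore a sum of at most $1+16|\lambda_j|(\mathbb C)/d_j$ blocks. Summing over $j$ proves the lemma. □

Next we pass from $[0,1]$ to $\mathbb R$, using the classical averaged Taylor polynomial and Hestenes reflection. Let $w$ be the multiple of $x^m(1-x)^m$ with $\int_0^1w=1$. Let $Ig$ be the primitive of $g$ with $\int_0^1w\,Ig=0$. Since $Ig$ has a zero, $\|Ig\|\le\int_0^1|g|$.

**Lemma 2.3.** *For $f\in C^m[0,1]$, there is a polynomial $T$ of degree at most $m$ such that $f_0=f-T$ satisfies*

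$$f_0^{(r)}=I^{k-r}f_0^{(k)},\qquad\|f_0^{(r)}\|\le CR_0(f^{(r)})\qquad(0\le r\le k\le m).$$

*Proof.* Determine $T$ from the triangular system $\int_0^1w\,(f-T)^{(k)}=0$, $0\le k\le m$. This gives the identities. For $k>r$ and any constant $a$, integration by parts gives

$$\int_0^1wT^{(k)}=(-1)^{k-r}\int_0^1w^{(k-r)}(f^{(r)}-a).$$

These numbers determine $T^{(r+1)}$, so $\|T^{(r+1)}\|\le CR_0(f^{(r)})$. Thus $f_0^{(r)}$ has oscillation at most $CR_0(f^{(r)})$. It also has a zero, and the bound follows. □

Choose $\gamma_1,\dots,\gamma_{m+1}$ with $\sum_l\gamma_l(-1/l)^k=1$ for $0\le k\le m$. Choose a real polynomial $\chi$ such that $\chi-1$ vanishes to order $m+1$ at $0$ and $\chi$ vanishes to order $m+1$ at $1$. Define $Eh=h$ on $[0,1]$, $Eh=0$ outside $[-1,2]$, and

$$Eh(-u)=\chi(u)\sum_l\gamma_lh(u/l),\qquad Eh(1+u)=\chi(u)\sum_l\gamma_lh(1-u/l)$$

for $0\le u\le1$. Then $E$ maps $C^r[0,1]$ boundedly into $C^r(\mathbb R)$ for each $r\le m$. Consequently

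$$L_rg=(EI^rg)^{(r)}$$

defines a bounded operator from $C[0,1]$ to $C_0(\mathbb R)$, the space of continuous functions vanishing at infinity. In the notation of Lemma 2.3, $(Ef_0)^{(r)}=L_rf_0^{(r)}$.

For $\operatorname{Im}z>0$, put $\varphi_z(x)=\operatorname{Im}z/(z-x)$. For $\tau\in\mathbb R$, define the cone

$$K_\tau=\{z:\operatorname{Im}z>0,\ |\operatorname{Re}z-\tau|\le5\operatorname{Im}z\}.$$

**Lemma 2.4.** *Let $g$ be a block of scale $d$ and let $0\le r\le m$. There is a complex measure $\lambda$, carried by at most $C$ cones, such that, with $y=\operatorname{Im}z$,*

$$L_rg=\operatorname{Re}\int\varphi_z\,d\lambda(z),\qquad\int\Big[\Big(\frac yd\Big)^{1/4}+\Big(\frac dy\Big)^{1/4}\Big]d|\lambda|(z)\le C.\tag{11}$$

*Proof.* Let $\tau$ be the center of $g$. Integrating (8) along $[0,1]$ and then vertically gives $|Ig|\le Cd^{1/2}$ on $D(\tau,d)$. Also $|(Ig)'|\le1$. Hence $Ig,\dots,I^mg$ are bounded multiples of blocks with the same center and scale.

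On each $J\in\{[-1,0],[0,1],[1,2]\}$, the function $L_rg$ is a sum of at most $C$ terms $p(x)(I^jg)(\alpha(x))$. Here $p$ is a fixed polynomial, and $\alpha:J\to[0,1]$ is a fixed affine map of slope $\pm1/l$ with $1\le l\le m+1$. Let $Z\subset\mathbb R$ consist of the solutions of $\alpha(x)=\tau$ for all these maps, and put $\Delta(x)=d+\operatorname{dist}(x,Z)$. Then

$$d+|\alpha(x)-\tau|\ge\Delta(x)/l,$$

and $\Delta\le3$ on $[-1,2]$ because $\tau\in Z$. So $L_rg|_J$ has an analytic continuation $G_J$ to $D_J=\{x+iy:x\in J,\ |y|\le\Delta(x)/5\}$, and

$$|G_J(x+iy)|\le C(d/\Delta(x))^{1/2},\qquad|G_J'|\le C/d.$$

For real $x\notin\{-1,0,1,2\}$, Cauchy's formula and symmetry give

$$L_rg(x)=\operatorname{Re}\frac1{\pi i}\sum_J\int_{\partial D_J\cap\{y>0\}}\frac{G_J(z)}{z-x}\,dz.$$

Accordingly, let $\lambda$ be the sum of the measures $G_J(z)\,dz/(\pi iy)$ on these curves.

The top edges lie in the cones with vertices in $Z$. Their contribution to the second integral in (11) is at most $C\int_{\mathbb R}d^{1/4}\Delta^{-5/4}dx\le C$.

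The vertical edges lie in the cones with vertices $-1,0,1,2$. On each of them, the density involves the difference of the two adjacent continuations, one of which is zero at an outer edge. This difference vanishes at $y=0$ because $L_rg$ is continuous. Therefore

$$d|\lambda|\le C\min\{y/d,(d/y)^{1/2}\}\,\frac{dy}y$$

on these edges, and their contribution is also bounded. Finally, the representation extends to the four exceptional points by continuity. □

## 3. Main results

We first split a function so that each derivative accounts for one range of scales. We then approximate the resulting pieces by networks and remove the remainder by iteration.

Let $\varepsilon_0,\dots,\varepsilon_m$ be arbitrary positive numbers. No constant below depends on them. Put

$$W(s)=\min_{0\le k\le m}\varepsilon_ks^k,\qquad J_r=\{s>0:W(s)=\varepsilon_rs^r\}.$$

The sets $J_r$ are intervals, possibly empty, which cover $(0,\infty)$ and overlap only at endpoints. The function $W$ is nondecreasing, and $W(as)\ge a^mW(s)$ for $0<a\le1$.

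Let $q$ be the least even integer greater than $m$, let $\kappa=(-1)^{q/2}/(q-1)!$, and let $P_s(x)=s/(\pi(s^2+x^2))$. We split Calderón's reproducing formula by setting

$$U_rG=\kappa\int_{J_r}s^{q-1}P_s^{(q-r)}*G\,ds.\tag{12}$$

**Lemma 3.1.** *For $G\in C_0(\mathbb R)$, the improper integral (12) converges uniformly together with its derivatives up to order $m$, and*

$$\|(U_rG)^{(k)}\|_{\mathbb R}\le C\frac{\varepsilon_k}{\varepsilon_r}\|G\|_{\mathbb R}\qquad(0\le k,r\le m).$$

*If $F\in C^m(\mathbb R)$ has compact support, then $F=\sum_{r=0}^mU_rF^{(r)}$.*

*Proof.* Since $\|P_s^{(j)}\|_{L^1}=C_js^{-j}$, the $k$-th derivative of the integrand is bounded by $Cs^{r-k-1}\|G\|_{\mathbb R}$. For $k\ne r$ this suffices, because

$$\int_{J_r}s^{r-k-1}ds\le\sup_{s\in J_r}s^{r-k}\le\varepsilon_k/\varepsilon_r.$$

For $k=r$, put $\Phi_s=\sum_{j<q}(-s)^j\partial_s^jP_s/j!$. Then $\Phi_s(x)=s^{-1}\Phi_1(x/s)$, where $\Phi_1$ is bounded and integrable with integral $1$. Since $\partial_s^2P_s=-P_s''$, we have $\partial_s\Phi_s=-\kappa s^{q-1}P_s^{(q)}$. Hence

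$$\kappa\int_a^bs^{q-1}P_s^{(q)}*G\,ds=\Phi_a*G-\Phi_b*G.$$

The right side is bounded by $C\|G\|_{\mathbb R}$. Moreover, $\Phi_a*G\to G$ as $a\to0$ and $\Phi_b*G\to0$ as $b\to\infty$, both uniformly. This settles the case $k=r$. It also proves the last assertion, since $P_s^{(q-r)}*F^{(r)}=P_s^{(q)}*F$. □

Let $\mathcal X$ be the Banach space of functions $F\in C^m(\mathbb R)$ with $F,\dots,F^{(m)}\in\mathcal B$, normed by

$$\|F\|_{\mathcal X}=\sum_{k=0}^m\frac{\|F^{(k)}\|_{\mathcal B}}{\varepsilon_k}.$$

By (7), for $1\le j\le q+2$ and $y=|\operatorname{Im}z|>0$,

$$\|(\cdot-z)^{-j}\|_{\mathcal X}\le\frac C{y^jW(y)}.\tag{13}$$

Estimate (7) also shows that the local power series of $(\cdot-z)^{-j}$ in $z$ converges in $\mathcal X$. So this function of $z$ is analytic with values in $\mathcal X$.

In the next lemma, Möbius inversion isolates a single pair of poles of $\sigma$.

**Lemma 3.2.** *Let $\tau\in\mathbb R$, $d>0$ and $0<\eta\le1/2$. There is a finite-dimensional subspace $Y\subset\mathcal X$ whose elements have real parts in $\overline{\mathcal N}_{C\log^2(1/\eta)}$, such that*

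$$\operatorname{dist}_{\mathcal X}\big((\cdot-z)^{-j},Y\big)\le\frac{C\eta}{y^jW(y)}\tag{14}$$

*whenever $2\le j\le q+1$, $z\in K_\tau$ and $y=\operatorname{Im}z\in[\eta d,d/\eta]$.*

*Proof.* For $p\ge2$, the partial fraction expansion of $\sigma'$ gives

$$\psi_p(x):=\sum_{l\in\mathbb Z,\ l\text{ odd}}(x-il)^{-p}=\frac{(-1)^{p-1}\pi^p}{(p-1)!}\sigma^{(p-1)}(\pi x).$$

Put $h_p(x)=(x-i)^{-p}+(x+i)^{-p}$. Let $x$ lie on a line through the origin other than the imaginary axis. Both $h_p$ and $\psi_p$ are bounded on such a line. Summing over positive odd $l$, and writing $\mu$ for the Möbius function, we have

$$\psi_p(x)=\sum_l l^{-p}h_p(x/l),\qquad\text{and hence}\qquad h_p(x)=\sum_l\mu(l)l^{-p}\psi_p(x/l).$$

Differentiating $(x-iu)^{-j}-(x+iu)^{-j}$ in $u$ shows that

$$2(x-i)^{-j}=h_j(x)-ij\int_1^\infty u^{-j-1}h_{j+1}(x/u)\,du.$$

Thus there are complex measures $\lambda_{j,p}$ on $[1,\infty)$ such that

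$$(x-i)^{-j}=\sum_{p=j}^{j+1}\int\psi_p(x/u)\,d\lambda_{j,p}(u),\qquad\int u^{1/2}d|\lambda_{j,p}|(u)\le C.\tag{15}$$

For $2\le p\le q+2$, define

$$\Psi_p(v)=\psi_p\big(e^{-v}(\cdot-\tau)\big)=e^{pv}\sum_{l\in\mathbb Z,\ l\text{ odd}}(\cdot-\tau-ile^v)^{-p}.$$

By (13), this is an analytic $\mathcal X$-valued function on $|\operatorname{Im}v|<\pi/2$, and

$$\|\Psi_p(v)\|_{\mathcal X}\le C/W(|e^v|)\qquad(|\operatorname{Im}v|\le3/2).\tag{16}$$

Let $M=\lceil15\log(1/\eta)\rceil$. Let $Y$ be spanned by the derivatives $\partial_v^k\Psi_p(v_0)$ with

$$0\le k<M,\qquad2\le p\le q+2,\qquad v_0\in\tfrac12\mathbb Z,\qquad|v_0-\log d|\le3\log(1/\eta)+3.$$

For fixed $v_0$, these are real multiples of the partial derivatives $\partial_v^k\partial_\theta^{p-1}$ of $\sigma(\pi e^{-v}(x-\tau)+\theta)$ at $(v_0,0)$. They are all limits of difference quotients on a common grid of $M(q+2)$ real parameter pairs. There are at most $C\log(1/\eta)$ points $v_0$, so the assertion about real parts follows.

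Now write $z=\tau+i\zeta$. Then $|\arg\zeta|\le\arctan5$ and $y\le|\zeta|\le6y$. By (15),

$$(\cdot-z)^{-j}=\zeta^{-j}\sum_{p=j}^{j+1}\int\Psi_p(\log(\zeta u))\,d\lambda_{j,p}(u).$$

By (15), (16) and the monotonicity of $W$, the part with $u>\eta^{-2}$ has norm at most $C\eta/(y^jW(y))$.

For $1\le u\le\eta^{-2}$, the point $v=\log(\zeta u)$ is within $(\arctan^25+1/16)^{1/2}<7/5$ of one of the points $v_0$. Apply Taylor's formula at $v_0$, with (16) on the disk of radius $3/2$. It gives

$$\operatorname{dist}_{\mathcal X}(\Psi_p(v),Y)\le C(14/15)^M/W(y)\le C\eta/W(y).$$

Integration in $u$ proves (14). □

**Lemma 3.3.** *Let $g$ be a block, $0\le r\le m$ and $0<\eta\le1/2$. Then, on $[0,1]$,*

$$\varepsilon_rU_rL_rg=S+H,$$

*where $S\in\overline{\mathcal N}_{C\log^2(1/\eta)}$, $H\in\mathcal X$ is real, and $\|H\|_{\mathcal X}\le C\eta$.*

*Proof.* Let $d$ be the scale of $g$, and take $\lambda$ from Lemma 2.4. Apply Lemma 3.2 to each cone carrying $\lambda$, with $\eta^4$ in place of $\eta$. Let $Y$ be the sum of the resulting spaces.

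Let $z$ be in one of these cones, and put $y=\operatorname{Im}z$. Since $\varphi_z$ is bounded and analytic in the lower half-plane, $P_s*\varphi_z(x)=y/(z+is-x)$. Therefore

$$\varepsilon_rU_r\varphi_z=\kappa(q-r)!\int_{J_r}\frac{\varepsilon_rs^{q-1}y}{(z+is-\cdot)^{q-r+1}}\,ds.\tag{17}$$

On $J_r$ we have $W(y+s)\ge W(s)=\varepsilon_rs^r$. By (13) and $q>r$, the integrand has $\mathcal X$-norm at most

$$C\frac{s^{q-r-1}y}{(y+s)^{q-r+1}}\le C\frac y{(y+s)^2}.$$

The point $z+is$ lies in the same cone as $z$. If $y+s\in[\eta^4d,\eta^{-4}d]$, the same computation with (14) bounds the distance of the integrand from $Y$ by $C\eta^4y/(y+s)^2$.

The integral of $y/(y+s)^2$ over $s>0$ equals $1$. The range $y+s<\eta^4d$ is empty unless $1\le\eta(d/y)^{1/4}$. The range $y+s>\eta^{-4}d$ contributes $\min\{1,\eta^4y/d\}\le\eta(y/d)^{1/4}$. Hence

$$\|\varepsilon_rU_r\varphi_z\|_{\mathcal X}\le C,\qquad\operatorname{dist}_{\mathcal X}(\varepsilon_rU_r\varphi_z,Y)\le C\eta\Big[\Big(\frac yd\Big)^{1/4}+\Big(\frac dy\Big)^{1/4}\Big].$$

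The first integral in (11) converges in $C_0(\mathbb R)$, so Lemma 3.1 allows us to apply $U_r$ under the integral sign. Integrate the last estimate against $|\lambda|$ and take real parts. □

We can now prescribe the accuracy for every derivative independently.

**Theorem 3.4.** *Let $f\in C^m[0,1]$, $\varepsilon_0,\dots,\varepsilon_m>0$ and $t\ge1$. If $A(f^{(r)},\varepsilon_r)\le t$ for $0\le r\le m$, then there is $N\in\mathcal N_{Ct}$ such that*

$$\|f^{(r)}-N^{(r)}\|\le C\varepsilon_r,\qquad0\le r\le m.$$

*Proof.* We first show that, for every $0<\eta\le1/2$, there is a decomposition $f=S+H+h$ on $[0,1]$ into real functions with

$$S\in\overline{\mathcal N}_{Ct\log^2(1/\eta)},\qquad\|H\|_{\mathcal X}\le C\eta t,\qquad\|h^{(k)}\|\le C\varepsilon_k\quad(0\le k\le m).\tag{18}$$

Take $T$ and $f_0$ from Lemma 2.3. Lemma 3.1, applied to $Ef_0$, gives

$$f=T+\sum_{r=0}^mU_rL_rf_0^{(r)}\quad\text{on }[0,1].$$

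Since $T\in\overline{\mathcal N}_{m+1}$, it suffices to decompose each term of the sum.

Fix $r$ and put $g=f_0^{(r)}/\varepsilon_r$. The hypothesis and Lemma 2.3 give $\|g\|\le Ce^{\sqrt t}$. Also $R_{\nu+m}(g)\le R_\nu(f^{(r)})/\varepsilon_r$. Hence $A(g,1)\le Ct$.

Let $p\ge0$ be the least integer with $R_{2^p-1}(g)\le3$. If $p\ge1$, the first $2^{p-1}$ terms of $A(g,1)$ exceed $1$. Thus $2^p\le Ct$ in all cases. Let $\rho_j$ be a best rational approximant of $g$ of degree at most $2^j-1$, and put $\rho_{-1}=0$. For $0\le j\le p$, the function $\rho_j-\rho_{j-1}$ has degree at most $2^{j+1}$ and norm at most $M_j$, where

$$M_0=1+\|g\|,\qquad M_j=2R_{2^{j-1}-1}(g)\quad(1\le j\le p).$$

Each $M_j$ is at least $1$. Since $R_\nu(g)$ is nonincreasing,

$$\sum_{j=0}^p2^j\log^2M_j\le\log^2M_0+C2^p+CA(g,1)\le Ct.$$

By Lemma 2.2, $\rho_j-\rho_{j-1}$ is $M_j$ times a sum of at most $C2^j$ blocks. Apply Lemma 3.3 to each of these blocks, with $\eta/M_j$ in place of $\eta$. The total number of neurons is at most

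$$C\sum_{j=0}^p2^j\log^2(M_j/\eta)\le Ct\log^2(1/\eta).$$

The remainders have total $\mathcal X$-norm at most $C\eta\sum_{j\le p}2^j\le C\eta t$. Finally, $\|g-\rho_p\|\le3$, so Lemma 3.1 bounds the $k$-th derivative of $\varepsilon_rU_rL_r(g-\rho_p)$ by $C\varepsilon_k$. This proves (18).

By (6) and (18), $R_\nu(H^{(r)})\le C\eta t\varepsilon_r/(\nu+1)$. Hence (5) gives

$$A(H^{(r)},\varepsilon_r/2)\le C_1\eta t,\qquad0\le r\le m,$$

with $C_1\ge1$ independent of $\eta$. Fix $\eta=1/(2C_1)$. If $t\ge2$, then $H|_{[0,1]}$ satisfies the hypothesis of the theorem with $t$ and all the $\varepsilon_r$ halved.

We may therefore apply (18) successively with the parameters $2^{-l}t$ and $2^{-l}\varepsilon_r$, for $l=0,\dots,\lfloor\log_2t\rfloor$. Step $l$ uses at most $C2^{-l}t$ neurons and contributes an error of at most $C2^{-l}\varepsilon_r$ in the $r$-th derivative. At the last step $2^{-l}t<2$, so by (6) the final remainder has $r$-th derivative bounded by $C\varepsilon_r$. Summing the geometric series gives an element of $\overline{\mathcal N}_{Ct}$ with the required errors. A sufficiently close element of $\mathcal N_{Ct}$ completes the proof. □

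Applying Theorem 3.4 twice gives our main result. We exclude polynomials of degree at most $m$, which already belong to $\overline{\mathcal N}_{m+1}$.

**Theorem 3.5.** *There are constants $C,c>0$, depending only on $m$, with the following property. Let $f\in C^m[0,1]$ not be a polynomial of degree at most $m$, and let $n\ge1/c$. Then there is a network $N$ with at most $n$ neurons such that*

$$\|f^{(r)}-N^{(r)}\|\le C\min_{r\le k\le m}n^{r-k}\,\Omega(f^{(k)},cn)$$

*for every integer $r$ with $0\le r\le m$.*

*Proof.* Let $t\ge1$ and $\varepsilon_k=\Omega(f^{(k)},t)$. By property (a) and Theorem 3.4, there is $N_1\in\mathcal N_{Ct}$ with $\|(f-N_1)^{(k)}\|\le C\varepsilon_k$ for all $k$. Apply Lemma 2.3 to $f-N_1$, and put $h=f-N_1-T$. Then

$$\|h^{(r)}\|\le\|h^{(k)}\|\le C\varepsilon_k\qquad(r\le k\le m).$$

This bound for $\nu\le m$, and Jackson's theorem [1] for $\nu>m$, give

$$R_\nu(h^{(r)})\le C_2(\nu+1)^{r-k}\varepsilon_k\qquad(\nu\ge0,\ r\le k\le m).$$

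Put $\varepsilon_r'=C_2\min_{r\le k\le m}t^{r-k}\varepsilon_k$. By (5), $A(h^{(r)},\varepsilon_r')\le2m^2t$. Theorem 3.4 now gives $N_2\in\mathcal N_{Ct}$ with $\|(h-N_2)^{(r)}\|\le C\varepsilon_r'$ for all $r$.

Let $N_3\in\mathcal N_{m+1}$ approximate $T$ in $C^m[0,1]$ within $\min_r\varepsilon_r'$. Then $N=N_1+N_2+N_3$ has at most $C_3t$ neurons, and $\|f^{(r)}-N^{(r)}\|\le C\varepsilon_r'$. Take $c=1/C_3$ and $t=cn$. □

**Corollary 3.6.** *Let $f\in C^m[0,1]$ not be a polynomial. In each case below there are $N_n\in\mathcal N_n$, for all large $n$, satisfying the stated estimate for all $0\le r\le m$ simultaneously.*

(i) *If $R_\nu(f^{(r)})=O(\nu^{-s_r})$ with $s_r>0$ for each $r$, then $\|f^{(r)}-N_n^{(r)}\|=O(n^{-s_r})$.*

(ii) *If $f^{(m)}$ is convex, then $\|f^{(r)}-N_n^{(r)}\|\le C\|f^{(m)}\|\,n^{r-m-1}$. For fixed $f$, the error is $o(n^{r-m-1})$.*

(iii) *If $f^{(m)}$ is absolutely continuous and $|f^{(m+1)}|\log_+|f^{(m+1)}|$ is integrable, then $\|f^{(r)}-N_n^{(r)}\|=o(n^{r-m-1})$.*

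(iv) *If $f^{(m)}$ is a $j$-fold primitive of a function of bounded variation, where $j\ge1$, then $\|f^{(r)}-N_n^{(r)}\|=o(n^{r-m-j-1})$.*

(v) *For each fixed $j\ge1$, estimate (2) holds with a constant depending only on $m$ and $j$.*

*Proof.* Part (i) follows from property (c), with $k=r$ in Theorem 3.5.

For (ii)–(iv), take $k=m$, put $g=f^{(m)}$, and use properties (b) and (c) with the following known estimates. In case (ii), $R_\nu(g)\le C\|g\|/(\nu+1)$ and $R_\nu(g)=o(1/\nu)$ [16]. In case (iii), $R_\nu(g)=o(1/\nu)$ [12]. In case (iv), $R_\nu(g)=o(\nu^{-j-1})$ [14].

For (v), the theorems of Whitney and Jackson [1] give a polynomial $Q$ of degree less than $m+j$ such that, for all $\nu\ge0$ and $t\ge1$,

$$R_\nu\big((f-Q)^{(m)}\big)\le C\omega_j\Big(f^{(m)},\frac1{\nu+1}\Big)\le C\max\Big\{1,\Big(\frac t{\nu+1}\Big)^j\Big\}\omega_j\Big(f^{(m)},\frac1t\Big).$$

Here $C$ may depend on $j$. Apply Theorem 3.5 and property (b) to $f-Q$ with $\lfloor n/2\rfloor$ neurons, and use the remaining neurons for $Q$. □

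In the last argument one may subtract any polynomial $Q$ of degree less than $\lfloor n/2\rfloor$. Property (a) then gives the bound $Cn^{r-m}\|f^{(m)}-Q^{(m)}\|$. Thus the geometric orders for analytic functions are recovered as well.

The uniform bound in (ii) cannot be obtained with hidden parameters independent of $f$. Indeed, the continuous convex functions of norm at most $1$ do not form a totally bounded set, so no sequence of finite-dimensional spaces approximates them uniformly with error tending to zero.

In the example of the introduction, $f'$ is concave, so $\Omega(f',n)=o(1/n)$ as in (ii). Moreover, $f$ is Lipschitz and has a bounded analytic continuation to $|z-1|<1$. Such functions satisfy $R_\nu(f)=O(e^{-c\sqrt\nu})$ by a theorem of Gonchar [6]. Hence $A(f,\varepsilon)=O(\log^4(1/\varepsilon))$ and $\Omega(f,n)=O(e^{-cn^{1/4}})$, as claimed.

We turn to sharpness. If $R_\nu(f^{(r)})\le(\nu+1)^{-s}$ for all $\nu$, then Theorem 3.5 and property (b) give the order $n^{-s}$ for the $r$-th derivative, uniformly in $f$. The next theorem matches this order, even when the other derivatives are ignored. We count sign patterns, as Maiorov and Meir [9] did for Sobolev classes. Their logarithmic loss does not occur here because the test functions may have arbitrarily narrow peaks.

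**Theorem 3.7.** *Let $0\le r\le m$, $s>0$ and $n\in\mathbb N$. There is $f\in C^\infty[0,1]$ with $R_\nu(f^{(r)})\le(\nu+1)^{-s}$ for all $\nu\ge0$ such that*

$$\|f^{(r)}-N^{(r)}\|\ge\tfrac18(12n+2)^{-s}\qquad\text{for every }N\in\mathcal N_n.$$

*Proof.* We have $\sigma^{(r)}(x)=Q(e^{-x})/(1+e^{-x})^{r+1}$ with $\deg Q\le r$. Let $L\ge3n$ be an integer, and let $1\le l\le L$. After multiplication by a positive common denominator, $N^{(r)}(l/L)-1/2$ becomes a polynomial in the $3n$ variables $a_jb_j^r$, $e^{-\theta_j}$, $e^{-b_j/L}$. Its degree is at most $D=1+n(r+1)(L+1)$.

By Warren's theorem [19], $L\ge3n$ polynomials of degree at most $D$ in $3n$ real variables take at most $(4eDL/(3n))^{3n}$ sign vectors in $\{-1,1\}^L$. For fixed $n$, this is $O(L^{6n})$, and so it is less than $\binom L{6n+1}$ for large $L$. Hence there is a set $Z\subset\{1,\dots,L\}$ with $6n+1$ elements such that no $N\in\mathcal N_n$ satisfies

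$$N^{(r)}(l/L)>1/2\quad(l\in Z),\qquad N^{(r)}(l/L)<1/2\quad(l\notin Z).$$

Put $\rho(x)=\sum_{l\in Z}\big(1+M(x-l/L)^2\big)^{-1}$. For large $M$, we have $\|\rho\|\le2$, $\rho(l/L)\ge1$ for $l\in Z$, and $\rho(l/L)\le1/4$ for $l\notin Z$. Thus $\|\rho-N^{(r)}\|\ge1/4$ for every $N\in\mathcal N_n$. Since $\rho$ has degree at most $12n+2$, any $f$ with $f^{(r)}=\frac12(12n+2)^{-s}\rho$ has the required properties. □

Finally, we give a converse for individual functions. Replacing each neuron by a rational function is an idea used in [11, 18].

**Theorem 3.8.** *Let $f\in C^m[0,1]$, $1\le r\le m$ and $N(x)=\sum_{j=1}^na_j\sigma(b_jx+\theta_j)$. For every $p\in\mathbb N$,*

$$R_{2rnp}(f^{(r)})\le\|f^{(r)}-N^{(r)}\|+Ce^{-p/2}\sum_{j=1}^n|a_j||b_j|^r.$$

*Proof.* Put $h(x)=1+\cosh x$. Then $\sigma'=1/(2h)$ and $\sigma=1/2+h'/(2h)$. By [7, Lemma 3.3], $\sigma^{(r)}=Q(h'/h)/h$ for a polynomial $Q$ of degree at most $r-1$.

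Let $h_p$ be the Taylor polynomial of $h$ at $0$ of degree $2p$. Then $h_p\ge2$. Also $|h_p'|\le2h_p$, because

$$\frac{|x|^{2l-1}}{(2l-1)!}\le\frac{x^{2l-2}}{(2l-2)!}+\frac{x^{2l}}{(2l)!}.$$

The rational function $\rho=Q(h_p'/h_p)/h_p$ has degree at most $2rp$. For $|x|\le p/2$,

$$|h-h_p|+|h'-h_p'|\le\sum_{l>2p}\frac{(p/2)^l}{l!}\le C(e/4)^{2p}\le Ce^{-p/2},$$

and so $|\sigma^{(r)}-\rho|\le Ce^{-p/2}$ there. For $|x|\ge p/2$, we have $h(x)\ge h_p(x)\ge h_p(p/2)\ge ce^{p/2}$, so both $|\sigma^{(r)}|$ and $|\rho|$ are at most $Ce^{-p/2}$. The rational function $\sum_ja_jb_j^r\rho(b_jx+\theta_j)$ now gives the assertion. □

Suppose that networks whose coefficients and weights grow at most polynomially in $n$ approximate one derivative $f^{(r)}$, $1\le r\le m$, with order $n^{-s}$. Taking $p$ proportional to $\log n$ in Theorem 3.8 gives $R_\nu(f^{(r)})=O((\nu/\log\nu)^{-s})$. The networks of Theorem 3.5 then approximate $f^{(r)}$ with order $n^{-s'}$ for every $s'<s$. Thus, for each $f$, they reach simultaneously the best exponents that polynomially bounded networks can reach for $f',\dots,f^{(m)}$ separately.

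## References

[1] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, Berlin, 1993.

[2] E. Dyn'kin, *Inequalities for rational functions*, J. Approx. Theory **91** (1997), 349–367.

[3] Z. Fu and Y. Wang, *Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks*, arXiv:2608.19797 (2026).

[4] B. Gao and Y. Xu, *Univariant approximation by superpositions of a sigmoidal function*, J. Math. Anal. Appl. **178** (1993), 221–226.

[5] S. Goebbels, *On sharpness of error bounds for univariate approximation by single hidden layer feedforward neural networks*, Results Math. **75** (2020), Paper 109.

[6] A. A. Gonchar, *On the rapidity of rational approximation of continuous functions with characteristic singularities*, Math. USSR-Sb. **2** (1967), 561–568.

[7] N. Hahm, *The simultaneous approximation order by neural networks with a squashing function*, Bull. Korean Math. Soc. **46** (2009), 701–712.

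[8] J. Li, T. Mao, and J. Xu, *Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations*, arXiv:2608.18520 (2026).

[9] V. E. Maiorov and R. Meir, *On the near optimality of the stochastic approximation of smooth functions by neural networks*, Adv. Comput. Math. **13** (2000), 79–103.

[10] H. N. Mhaskar, *Neural networks for optimal approximation of smooth and analytic functions*, Neural Computation **8** (1996), 164–177.

[11] R. Paturi and M. E. Saks, *Approximating threshold circuits by rational functions*, Inform. and Comput. **112** (1994), 257–272.

[12] A. A. Pekarskii, *Rational approximations of absolutely continuous functions with derivative in an Orlicz space*, Math. USSR-Sb. **45** (1983), 121–137.

[13] A. A. Pekarskii, *Tchebycheff rational approximation in the disk, on the circle, and on a closed interval*, Math. USSR-Sb. **61** (1988), 87–102.

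[14] P. P. Petrushev, *Uniform rational approximations of functions of class $V_r$*, Math. USSR-Sb. **36** (1980), 389–403.

[15] P. P. Petrushev, *Bases consisting of rational functions of uniformly bounded degrees or more general functions*, J. Funct. Anal. **174** (2000), 18–75.

[16] V. A. Popov and P. P. Petrushev, *The exact order of the best approximation to convex functions by rational functions*, Math. USSR-Sb. **32** (1977), 245–251.

[17] M. Tang and A. Townsend, *Rational neural networks have expressivity advantages*, arXiv:2602.12390 (2026).

[18] M. Telgarsky, *Neural networks and rational functions*, Proc. 34th International Conference on Machine Learning, 2017; arXiv:1706.03301.

[19] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc. **133** (1968), 167–178.

[20] T. Xie and F. Cao, *The errors of simultaneous approximation of multivariate functions by neural networks*, Comput. Math. Appl. **61** (2011), 3146–3152.
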